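# Algorithms for Identifying Boolean Networks: Derandomization, and an Exponent Below the Indegree D for D ≥ 17 and Logarithmically Many Examples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Inferring a Boolean network from gene expression patterns is a basic problem in the analysis of genetic networks. Let $n$ be the number of nodes, $m$ the number of examples, and $D$ a constant bound on the indegree. Akutsu, Miyano, and Kuhara counted the consistent functions of all nodes by a Monte Carlo algorithm in $O(m^{\omega-2}n^D+mn^{D+\omega-3})$ time, where $\omega$ is the exponent of matrix multiplication. This paper improves their theorem in two ways. First, for every $D\ge2$ we give a deterministic algorithm within the same bound. It takes $O(n^{D+\eta})$ time, for any fixed $\eta>0$, when $m\le n^{\lfloor D^2/4\rfloor/D}$. Second, for every $D\ge17$, every constant $c\ge2$, and $m\le c\log n$, we give a Monte Carlo algorithm that takes $O(n^{D-\gamma/\log^9c})$ time in the worst case, where $\gamma>0$ depends only on $D$. For $2\le D\le16$, we obtain the second bound only when the functions of at most $n^\lambda$ nodes are sought, for a suitable $\lambda<1$ (any $\lambda<1/3$ if $D=2$).

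**Key words:** Boolean network, matrix multiplication, fingerprint function, derandomization, probabilistic polynomial.

## 1. INTRODUCTION

A Boolean network models gene regulation by letting the next state of each gene be a Boolean function of the current states of a few genes. Recovering these functions from observed transitions has been studied since Liang *et al.* (1998). If each function has at most $D$ inputs, then $O(\log n)$ random examples determine the network with high probability (Akutsu *et al.*, 1999). Little data is therefore needed, but each of the $n$ nodes has about $n^D$ candidate functions.

Testing each candidate against each node takes $O(mn^{D+1})$ time; see Lähdesmäki *et al.* (2003) for such algorithms and their extension to noisy data. Akutsu *et al.* (2000) computed random fingerprints of all candidates by matrix multiplication and obtained $O(m^{\omega-2}n^D+mn^{D+\omega-3})$ time. They asked for faster algorithms when $m\ll n$, and specifically for an exponent of $n$ below 2 when $D=2$.

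Known tools already improve their bound. One can split the $D$ inputs into two halves, as Eisenbrand and Grandoni (2004) did for dominating sets, and apply recent bounds on matrix multiplication (OpenAI, 2026; Uznański, 2026; Amanov *et al.*, 2026). This gives Monte Carlo time $n^{D+o(1)}$ for $m$ up to about $n^{D/4}$, which we regard as the state of the art. That algorithm can still err, and it still visits all $n^D$ candidates.

In this paper, we remove the error for all $D$ and $m$. For $D\ge17$ and $m=O(\log n)$, we also give a randomized algorithm whose exponent is less than $D$. To our knowledge, it is the first such worst-case bound for a whole network with arbitrary functions and an arbitrary constant in $m=O(\log n)$. We do not obtain it for a whole network with $D\le16$. Both algorithms rely on fast matrix multiplication and are of theoretical interest.

Exponents below $D$ are known for some related problems. For a single node and $m=c\log n$, the orthogonal vectors algorithms of Abboud *et al.* (2015) and Chan and Williams (2016) give $n^{D-1/O(\log c)}$ time, but running them for each node loses a factor of $n$. Algorithms for learning juntas (Valiant, 2015) assume random examples. The 3XOR problem, which corresponds to the single function $x\oplus x'$, is now known to be subquadratic for strings of length $O(\log n)$ (Alman and Vassilevska Williams, 2026; Majdoddin, 2026). The deterministic quadratic 3XOR algorithm of Dietzfelbinger *et al.* (2018) assumes that a string fits in a machine word, whereas our first algorithm must handle long strings.

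## 2. PROBLEMS AND RESULTS

### 2.1. Identification of Boolean networks

We study the *counting problem* of Akutsu *et al.* (2000) for a fixed $D\ge2$.

**INPUT:** strings $x_1,\dots,x_n,y_1,\dots,y_l\in\{0,1\}^m$, whose $k$-th bits form the $k$-th example.

**OUTPUT:** for each $j$, the number of Boolean functions of $n$ variables that depend on at most $D$ of them and map $(x_1(k),\dots,x_n(k))$ to $y_j(k)$ for every $k$.

A whole network is the case $l=n$. The *consistency problem* asks for one such function for each $j$, and the *identification problem* also asks whether it is unique.

Let $[n]=\{1,\dots,n\}$, and let $\mathcal Y$ be the set of distinct strings among the $y_j$. For a function $f$ of $s$ arguments and $t=(i_1,\dots,i_s)\in[n]^s$, write $x_t(k)=(x_{i_1}(k),\dots,x_{i_s}(k))$. Let $z_f(t)$ be the string whose $k$-th bit is $f(x_t(k))$. Let $N_f(y)$ be the number of tuples $t$ with distinct entries and $z_f(t)=y$. The answer for $y_j$ is

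$$\sum_{s=0}^D\frac1{s!}\sum_fN_f(y_j),\tag{1}$$

where $f$ ranges over the functions that depend on all their $s$ arguments. Indeed, a function with $s$ relevant variables appears once for each ordering of them. There are constantly many $f$, so we treat them one at a time.

We use the RAM with words of $O(\log(mn))$ bits. Logarithms have base 2. "High probability" means at least $1-n^{-\alpha}$ for any prescribed constant $\alpha$. Let $M(a,b,h)\ge ab+bh+ah$ bound the deterministic time to multiply an $a\times b$ matrix by a $b\times h$ matrix, over $GF(2)$ and over the integers with entries of $O(\log(mn))$ bits. Put

$$\lambda_D=\max_{1\le r<D}\frac{2r(D-r)}{(r+2)D},$$

where $r$ is an integer. Then $\lambda_2=1/3$, and taking $r=4$ shows that $\lambda_D>1$ for $D\ge17$. We present:

- a deterministic algorithm for $l\le n$ that takes $O(M(n^{\lceil D/2\rceil},m,n^{\lfloor D/2\rfloor})+mn\min(m,n)^{\omega-2})$ time;
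- a Monte Carlo algorithm for $l\le n^\lambda$ and $m\le c\log n$, with constants $0<\lambda<\lambda_D$ and $c\ge2$, that takes $O(n^{D-\gamma/\log^9c})$ time, where $\gamma>0$ depends only on $D$ and $\lambda$.

### 2.2. Results on matrices

We use two known facts. The first extends the bound of OpenAI (2026). Its rectangular part is due to Uznański (2026) in characteristic zero, and the form below is from Amanov *et al.* (2026, Theorems 1.1 and 1.2).

**Fact 1.** *Over every field, the exponent of square matrix multiplication is at most $9/4$. If $a,b>0$ and $0\le h\le ab/(a+b)$, then a matrix product with dimensions $n^a,n^b,n^h$, in any order, has a bilinear algorithm with $O(n^{a+b+\eta})$ operations for every fixed $\eta>0$.*

For integer matrices we clear the denominators of a fixed recursive algorithm over the rationals. This lengthens the numbers only by logarithmically many bits. From now on, $\omega$ is any constant in $(9/4,3]$.

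**Fact 2** (Ibarra *et al.*, 1982). *For a $g\times h$ or $h\times g$ matrix over a field, with $g\le h$, a nonsingular submatrix of maximum size and its inverse can be found deterministically with $O(g^{\omega-1}h)$ operations.*

## 3. A DETERMINISTIC ALGORITHM FOR BOOLEAN NETWORKS

In this section $l\le n$. For each $f$ of $D$ arguments and each $t\in[n]^D$, we determine which string of $\mathcal Y$, if any, equals $z_f(t)$. Functions with fewer arguments are given dummy arguments. This solves all three problems of Section 2.1.

We call $f$ an *XOR function* if it is the exclusive OR of all $D$ arguments or the negation of that. XOR functions are treated separately.

### 3.1. Finding a candidate

We first construct a fingerprint function that is only required to separate the strings of $\mathcal Y$ from each other.

**Lemma 1.** *In $O(mn+n^2)$ time, one can find nonnegative integers $\rho_1,\dots,\rho_m$ with sum at most $n^2$ such that $F(z)=\sum_k\rho_kz(k)$ is injective on $\mathcal Y$.*

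**Proof.** Assign each pair of strings of $\mathcal Y$ to the last position at which they differ. A trie of the reversed strings gives all assignments in $O(mn+n^2)$ time. Let $q_k$ be the number of pairs assigned to $k$.

Choose $\rho_1,\rho_2,\dots$ in order, maintaining the partial sums of $F$ on $\mathcal Y$. For a pair $y,y'$ assigned to $k$, the difference $F(y)-F(y')$ involves no later weight and has coefficient $\pm1$ on $\rho_k$. The pair thus excludes one value of $\rho_k$. An allowed value in $\{0,\dots,q_k\}$ is found in $O(q_k+1)$ time, and $\sum_kq_k\le n^2$. ■

Next, for every $D$-tuple $(v_1,\dots,v_D)$ of strings taken from the $x_i$, the $y_j$, and the all-ones string, we compute

$$\sum_kv_1(k)\cdots v_D(k)\qquad\text{and}\qquad\sum_k\rho_kv_1(k)\cdots v_D(k).\tag{2}$$

Each of the two tables is a matrix product. Its rows are indexed by the first $\lceil D/2\rceil$ strings and its columns by the others.

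Every Boolean function is a multilinear polynomial with integer coefficients. Hence (2) gives $F(z_f(t))$ in constant time, and an array of size $n^2+1$ gives the only $y\in\mathcal Y$ that can equal $z_f(t)$. We call this $y$ the *candidate*. It must still be verified, since $z_f(t)$ may lie outside $\mathcal Y$.

### 3.2. Verification for functions other than XOR

The first table in (2) gives, in constant time, the number of examples that satisfy any condition on at most $D$ strings. The equation $z_f(t)=y$ involves $D+1$ strings, but the missing count can be eliminated. A cancellation of this kind is also used by Bringmann *et al.* (2019).

**Lemma 2.** *If $f$ is not an XOR function, then $z_f(t)=y$ can be decided from (2) in constant time.*

**Proof.** For $u\in\{0,1\}^D$, let $err(u)$ be the number of $k$ with $x_t(k)=u$ and $y(k)\ne f(u)$. We must decide whether all $err(u)$ vanish.

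Let $u,u'$ be adjacent vertices of the cube, and put

$$b=|\{k: x_t(k)\in\{u,u'\},\ y(k)\ne f(u)\}|,\qquad a=|\{k:x_t(k)=u'\}|.$$

The count $b$ involves $y$ and $D-1$ inputs, and $a$ involves $D$ inputs, so both are available. If $f(u)=f(u')$, then $err(u)+err(u')=b$. Otherwise $err(u)-err(u')=b-a$.

We accept if this sum or difference is zero on every edge. This is clearly necessary. Conversely, suppose that we accept. Only XOR functions change value along every edge, so some edge has $f(u)=f(u')$. Nonnegativity gives $err(u)=err(u')=0$ on that edge. Along any edge, a zero at one end forces a zero at the other. Since the cube is connected, all $err(u)$ vanish. ■

**Example 1.** Let $x_1=0011$ and $x_2=0101$. The strings $0110$ and $1001$ have the same joint counts with $x_1$, and also with $x_2$, but only the first equals $x_1\oplus x_2$. Thus the counts used in Lemma 2 cannot verify XOR functions.

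### 3.3. Verification for XOR functions

The equations to be verified are now linear over $GF(2)$ in the rows $(1,x_1(k),\dots,x_n(k),y_1(k),\dots,y_l(k))$. It suffices to check them on a basis of the row space. If $m>2n+1$, we select such a basis in $O(mn^{\omega-1})$ time by Fact 2. We may therefore assume $m\le2n+1$ in this subsection.

*3.3.1. The case of $D\ge3$.* An equation has the form $x_{i_1}\oplus\dots\oplus x_{i_{D-1}}=x_{i_D}\oplus y$, possibly with $\overline y$ in place of $y$. We insert all possible left and right sides into one trie. This takes $O(m(n^{D-1}+n^2))=O(n^D)$ time. Each candidate is then verified by comparing two leaves.

*3.3.2. The case of $D=2$.* Let $V$ be the set of nonzero strings among the $x_i$, $y_j$, and $\overline{y_j}$. We list all triples in $V$ with sum zero, which gives a table for verifying the candidates. An equation containing a zero string is an equality of two given strings and is settled by a trie.

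We use the following partition, a linear analogue of the forest decomposition of Nagamochi and Ibaraki (1992).

**Lemma 3.** *In $O(nm^{\omega-1})$ time, $V$ can be partitioned into linearly independent sets $I_1,I_2,\dots$ with $\mathrm{span}(I_1)\supseteq\mathrm{span}(I_2)\supseteq\cdots$.*

**Proof.** We insert the vectors one at a time. We maintain a basis $b_1,\dots,b_m$ of $GF(2)^m$ with integer labels. The invariant is that, for every $j\ge1$, the set $I_j$ is independent and has the same span as the basis vectors of label at least $j$. This implies that the spans are nested. Initially the $b_i$ are the unit vectors, with label 0.

To insert $v=\sum_ia_ib_i$, choose an $i$ with $a_i=1$ whose label $h$ is smallest. Put $v$ into $I_{h+1}$, replace $b_i$ by $v$, and give it the label $h+1$. For $j\le h$, the exchange takes place within the span of $I_j$ and preserves it. For $j=h+1$, both sets gain $v$, which lies outside their old span. For $j>h+1$, nothing changes. Thus the invariant is kept.

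For speed we use the usual recursive batching of elimination steps. An exchange transforms a coordinate vector $u$ into $u+u_i(a+e_i)$, where $e_i$ is the $i$-th unit vector. The matrix of this map differs from the identity in one column only. A product of $g$ such matrices therefore differs from the identity in at most $g$ columns, and we store only those columns.

Suppose that $g\le m$ vectors are given in the current coordinates. We insert the first half recursively, apply the resulting matrix to the second half, insert the second half recursively, and return the product of the two matrices. Both products have dimensions at most $m\times g\times g$. The time satisfies $T(g)=2T(g/2)+O(mg^{\omega-1})$ and $T(1)=O(m)$, so $T(m)=O(m^\omega)$.

We process $V$ in $O(n/m)$ batches of at most $m$ vectors. The accumulated change of coordinates is applied and updated in $O(m^\omega)$ time per batch. ■

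The algorithm is as follows.

1. Compute the partition of Lemma 3, and let $V_j=\bigcup_{i\ge j}I_i$.
2. For each $j$, find an $|I_j|\times m$ matrix $L_j$ that maps the vectors of $I_j$ to the distinct unit vectors.
3. Stack all the $L_j$ into a $|V|\times m$ matrix, and compute $L_jv$ for all $j$ and all $v\in V$ by one matrix product.
4. For each $j$, list the pairs $u,v\in V_j$ such that $L_ju$ and $L_jv$ differ in exactly one position.

The set $V_j$ lies in $\mathrm{span}(I_j)$, on which $L_j$ is injective. Hence Step 4 lists $u,v$ exactly when $u\oplus v\in I_j$, and the differing position identifies $u\oplus v$. Every triple with sum zero is found at the least $j$ for which $I_j$ contains one of its members.

We turn to the running time. By Fact 2, Step 2 takes $O(\sum_jm|I_j|^{\omega-1})=O(nm^{\omega-1})$ time. Step 3 takes $O(M(n,m,n))$ time.

For Step 4, build tries of the strings $L_jv$, $v\in V_j$, and of their reversals. For each string and each position, form a key from the two nodes that represent the parts before and after that position. Two distinct strings share a key exactly when they differ only there, and no three strings share a key. Radix sorting finds all pairs in $O(n|I_j|)$ time. The sum over $j$ is $O(n^2)$.

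Combining Sections 3.1–3.3, we have:

**Theorem 1.** *For fixed $D\ge2$ and $l\le n$, the counting, consistency, and identification problems can be solved deterministically in time*

$$O\big(M(n^{\lceil D/2\rceil},m,n^{\lfloor D/2\rfloor})+mn\min(m,n)^{\omega-2}\big).$$

The product can be cut into $n^{D-2}$ products of dimensions $n\times m\times n$. Hence the time is always $O(m^{\omega-2}n^D+mn^{D+\omega-3})$, the bound of Akutsu *et al.* (2000).

If $m\le n^{\lfloor D^2/4\rfloor/D}$, then Fact 1 applies to the first term. The second term is at most $mn\min(m,n)\le n^D$.

**Corollary 1.** *For fixed $D\ge2$ and $\eta>0$, the three problems for Boolean networks with $m\le n^{\lfloor D^2/4\rfloor/D}$ can be solved deterministically in $O(n^{D+\eta})$ time.*

## 4. A FASTER ALGORITHM FOR LOGARITHMICALLY MANY EXAMPLES

We now avoid visiting the tuples individually. As in Abboud *et al.* (2015), we sum probabilistic polynomials over groups of tuples and evaluate the sums by a rectangular matrix product. The new difficulty is that a tuple must be compared with all of $\mathcal Y$, while the error probability we can afford is far above $1/|\mathcal Y|$. We therefore construct equality tests for many outputs that succeed together.

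Let $l\le n^\lambda$ and $m\le c\log n$, with constants $0<\lambda<\lambda_D$ and $c\ge2$. Choose $r$ attaining the maximum in $\lambda_D$, and put $\sigma=r(D-r)/D$. Fix $0<\delta\le1/4$ such that

$$\lambda(1+r/2)+(2r+2)\delta\le\sigma.\tag{3}$$

Note that $\lambda<2$ and $\lambda<D/4$. Put

$$W=(\lambda/2+2\delta)\log n\le\tfrac32\log n.$$

We assume that $n$ is sufficiently large. In estimates that display their dependence on $c$, such as $O(\log c)$, the hidden constants depend only on $D$ and $\lambda$. Constant factors in running times and probabilities may also depend on $c$. The notation $\tilde O$ hides powers of $\log n$, and $[\,\cdot\,]$ around a statement denotes its truth value.

### 4.1. Predicting the outputs block by block

Suppose that the positions $1,\dots,m$ are partitioned into blocks $T_1,\dots,T_R$. For $y\in\mathcal Y$, consider the strings of $\mathcal Y$ that agree with $y$ on $T_1\cup\dots\cup T_{i-1}$. Their bitwise majority on $T_i$, with ties resolved as 0, is the *prediction* $p_i(y)$. It depends only on the first $i-1$ blocks of $y$.

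Let $S_i(y)\subseteq T_i$ be the set of positions where $y$ differs from $p_i(y)$, and let $S(y)=\bigcup_iS_i(y)$. We call $y$ *easy* if $|S(y)|\le W$.

**Example 2.** Let $\mathcal Y=\{0000,0100,0010,1110,1111\}$, $T_1=\{1\}$, and $T_2=\{2,3,4\}$. For $y=1111$, the predictions are $0$ and $110$, so $S(y)=\{1,4\}$. A string $z$ equals $y$ exactly when $z(1)=z(4)=1$ and its second block is at Hamming distance 1 from $110$.

Prediction by majority is the halving algorithm (see Littlestone, 1988). To make it work with few blocks, we use a telescoping entropy argument of the kind used in correlation rounding (Raghavendra and Tan, 2012).

**Lemma 4.** *In $\tilde O(|\mathcal Y|^2)$ time, one can find $R=O(\log c)$ blocks for which at least a fraction $\delta/3$ of $\mathcal Y$ is easy.*

**Proof.** Let $Y$ be uniform on $\mathcal Y$. Order the positions greedily, always taking a remaining position of largest entropy conditioned on the positions already taken. This amounts to minimizing $\prod_in_i^{n_i}$, where the $n_i$ are the sizes of the classes into which the taken positions, including the new one, divide $\mathcal Y$. These integers can be computed and compared within the stated time.

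Renumber the positions in this order, and let $h_k=H(Y(k)\mid Y(1),\dots,Y(k-1))$. By the greedy choice, and because conditioning does not increase entropy, $1\ge h_1\ge h_2\ge\cdots$. The chain rule gives $\sum_kh_k=\log|\mathcal Y|\le\lambda\log n$.

Take consecutive blocks with $|T_1|=\lfloor\delta\log n\rfloor$ and $|T_i|=\lfloor(1+\delta)|T_{i-1}|\rfloor$, cutting the last one short. The full sizes grow by a factor of at least $1+\delta/2$, so $R=O(\log c)$.

Let $k_i$ be the first position of $T_i$. Given the earlier blocks, each bit of $Y$ in $T_i$ has conditional entropy at most $h_{k_i}$. The binary entropy satisfies $\min(p,1-p)\le H(p)/2$, so the prediction of this bit is wrong with probability at most $h_{k_i}/2$. For $i\ge2$, we have $|T_i|h_{k_i}\le(1+\delta)\sum_{k\in T_{i-1}}h_k$. Therefore

$$\mathbb E|S(Y)|\le\tfrac12\big(\delta+(1+\delta)\lambda\big)\log n\le W-\tfrac\delta2\log n\le(1-\delta/3)W.$$

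Markov's inequality completes the proof. ■

It suffices to compute $N_f(y)$ for the easy strings. We then delete them from $\mathcal Y$ and start again with new blocks. After $O(\log n)$ rounds, $\mathcal Y$ is empty.

### 4.2. Testing a Hamming weight

The next lemma adapts the sampling and interpolation method of Alman and Williams (2015). Let $0<\theta\le1$ be a constant to be chosen later, and put

$$d=\lceil\theta\log n\rceil,\qquad J=\lceil\log c\rceil,\qquad\beta=\theta^3/12288.$$

We write $|v|$ for the sum of the entries of $v$.

**Lemma 5.** *For each block $T$ and each integer $0\le w\le W$, there is a random polynomial $Q$ of degree at most $(J+2)d$ such that, for every $v\in\{0,1\}^T$ with $|v|\ge w$,*

$$\Pr\big(Q(v)\ne[\,|v|=w\,]\big)\le2(J+1)n^{-\beta}.$$

*It can be sampled in $\tilde O(1)$ time. Its values on all Boolean inputs are integers computable in $\tilde O(1)$ time.*

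**Proof.** Put $\pi=d/(32\log n)$, $\Delta=\pi d/2$, and $\tau=\pi w+\Delta$. Since $w,d\le2\log n$, we have $\tau+\Delta=\pi(w+d)\le d/8$.

For $j=0,\dots,J$, select each position of $T$ independently with probability $2^{-j}\pi$. Let $X_j$ be the sum of the selected entries of $v$. Let $q$ be the polynomial of degree at most $d$ with $q(X)=[X\le\tau]$ for $X=0,\dots,d$. Define

$$Q(v)=\binom{w+d-|v|}{d}\prod_{j=0}^Jq(X_j),$$

where the binomial coefficient is read as a polynomial of degree $d$. By Newton's interpolation formula, $q$ is an integer combination of binomial coefficients. The claims on degree, integrality, and time follow.

Whenever $\mathbb EX_j\le d$, Bernstein's inequality gives

$$\Pr(|X_j-\mathbb EX_j|\ge\Delta)\le2\exp(-\Delta^2/(3d))\le2n^{-\beta}.\tag{4}$$

If $|v|=w$, the binomial coefficient is 1, and every $\mathbb EX_j$ is at most $\pi w$. Outside the $J+1$ events in (4), every $X_j$ is at most $\tau$, so $Q(v)=1$.

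If $w<|v|\le w+d$, the binomial coefficient is 0.

If $|v|>w+d$, take the least $j$ with $\mathbb EX_j\le d/2$. It exists because $\mathbb EX_J\le\pi m/c\le d/32$. If $j=0$, then $\mathbb EX_j>\pi(w+d)$. If $j>0$, then $\mathbb EX_j>d/4$. In both cases $\mathbb EX_j>\tau+\Delta$. Outside the event in (4), we have $\tau<X_j\le d$, so $Q(v)=0$. ■

### 4.3. Testing all easy outputs together

Sample one polynomial $Q_{i,w}$ by Lemma 5 for each block $T_i$ and each integer $0\le w\le W$. These polynomials are shared by all outputs. For each easy $y$, define

$$P_y(z)=\prod_{k\in S(y)}[z(k)=y(k)]\ \prod_{i=1}^RQ_{i,|S_i(y)|}\big(z|_{T_i}\oplus p_i(y)\big).\tag{5}$$

**Lemma 6.** *For each $z\in\{0,1\}^m$, with probability $1-O(n^{-\beta}\log n)$, the equality $P_y(z)=[z=y]$ holds for all easy $y$ simultaneously.*

**Proof.** Call $i$ *active* if $z$ agrees with some string of $\mathcal Y$ on the first $i-1$ blocks. All such strings have the same prediction $p_i$, and we put $v_i=z|_{T_i}\oplus p_i$. The vectors $v_i$ do not depend on the random choices.

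Apply Lemma 5 to the at most $R(W+1)$ pairs $(i,w)$ with $i$ active and $w\le\min(|v_i|,W)$. With the stated probability, $Q_{i,w}(v_i)=[\,|v_i|=w\,]$ for all of them. Assume this, and let $y$ be easy.

If $z=y$, every $i$ is active and $|v_i|=|S_i(y)|$, so $P_y(z)=1$.

Otherwise, let $T_i$ be the first block on which $z$ and $y$ differ. Then $i$ is active and $p_i(y)=p_i$. If they differ within $S_i(y)$, the first product in (5) vanishes. If not, $v_i$ is 1 throughout $S_i(y)$ and in at least one further position. Hence $|v_i|>|S_i(y)|$, and the $i$-th factor of the second product vanishes. ■

We now fix $\theta$. First choose $\kappa=\kappa_0/\log c$, with $0<\kappa_0\le1$ depending only on $r$ and $\delta$, so that

$$\kappa\log(2^rec/\kappa)\le\delta.$$

This is possible because the left side is at most $\kappa_0(r+4+\log(1/\kappa_0))$.

The second product in (5) has degree at most $R(J+2)d$ in $z$. Since $R,J=O(\log c)$, some $\theta=\Theta(1/\log^3c)$ makes this degree at most $\kappa\log n$. Put

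$$\epsilon=\min(\beta/2,\ \delta,\ 1/D)=\Omega(1/\log^9c).$$

Next we express (5) as an inner product. Let $f$ have $D$ arguments, and write $t=(a,b)$ with $a\in[n]^{D-r}$ and $b\in[n]^r$. For fixed $a$ and $y$, regard $P_y(z_f(a,b))$ as a function of the $rm$ bits $x_b(1),\dots,x_b(m)$.

The $k$-th bit of $z_f(a,b)$ depends only on the $r$ bits at position $k$. Hence every monomial in the multilinear expansion of this function uses only bits at the positions of $S(y)$ and at most $\kappa\log n$ other positions. Let $\mathcal F_y$ be the set of all monomials of this form. Then

$$P_y(z_f(a,b))=\sum_{\mu\in\mathcal F_y}coef(a,y,\mu)\,\mu(x_b),\tag{6}$$

and

$$|\mathcal F_y|\le2^{rW}\sum_{j\le\kappa\log n}\binom mj2^{rj}\le2^{rW}(2^rec/\kappa)^{\kappa\log n}\le n^{r\lambda/2+(2r+1)\delta}.$$

By (3), the number $K$ of pairs $(y,\mu)$ with $y$ easy and $\mu\in\mathcal F_y$ satisfies

$$K\le n^{\sigma-\delta}.\tag{7}$$

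The coefficients in (6) are found by Möbius inversion. We evaluate the function at the indicator vector of each monomial of $\mathcal F_y$, and then take differences in one variable at a time. Since $\mathcal F_y$ is closed under deleting variables, no other values are needed. This takes $\tilde O(|\mathcal F_y|)$ time for each $a$ and $y$. The coefficients are integers of $\tilde O(1)$ bits.

### 4.4. The counting algorithm

Partition $[n]^{D-r}$ into $O(n^{D-r-\epsilon})$ groups of size at most $n^\epsilon$. A *cell* is a pair $(G,b)$ of a group $G$ and a tuple $b\in[n]^r$. Its *true vector* and its *estimated vector* are indexed by the easy strings $y$, with respective entries

$$\sum_{a\in G}[z_f(a,b)=y]\qquad\text{and}\qquad\sum_{a\in G}P_y(z_f(a,b)).$$

We want the sum of the true vectors over all cells. By Lemma 6, the two vectors of a given cell differ with probability $O(n^{\epsilon-\beta}\log n)\le1/4$.

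A majority vote among independent trials would correct the errors, but the vectors are too long to write down. We therefore vote on their fingerprints and add up the selected vectors by a second matrix product.

Let $B$ be the $n^r\times K$ matrix with $B[b,(y,\mu)]=\mu(x_b)$. Let $\alpha$ be a positive integer that controls the failure probability.

1. For $j=1,\dots,\nu$, where $\nu=O(\log n)$, sample the polynomials of Section 4.3 afresh. Build the matrix $A_j$ with $A_j[G,(y,\mu)]=\sum_{a\in G}coef(a,y,\mu)$.
2. For each easy $y$, choose $\rho_y$ independently and uniformly from $[n^{D+\alpha+1}]$. Let $B'$ be $B$ with each column $(y,\mu)$ multiplied by $\rho_y$. Compute $Z_j=A_j(B')^{\mathsf T}$ for every $j$.
3. For each cell, find the most frequent value among $Z_1[G,b],\dots,Z_\nu[G,b]$. Assign the cell to the first trial that gives this value. Let $E_j[G,b]$ be 1 if the cell is assigned to trial $j$, and 0 otherwise.
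4. Compute the products $E_jB$. For each easy $y$, output
$$\sum_j\sum_G\sum_{\mu\in\mathcal F_y}A_j[G,(y,\mu)]\cdot(E_jB)[G,(y,\mu)].$$

We first prove correctness. By the Chernoff bound, we can choose $\nu$ so that, with probability at least $1-n^{-\alpha}$, every cell is estimated correctly in more than half of the trials.

By (6), $Z_j[G,b]$ is the inner product of $(\rho_y)$ with the estimated vector of trial $j$. A wrong vector has the same inner product as the true vector with probability at most $n^{-D-\alpha-1}$. There are at most $\nu n^D$ pairs of a cell and a trial, so no such coincidence occurs with probability at least $1-n^{-\alpha}$.

When both events hold, Step 3 assigns every cell to a trial that estimates it correctly. By (6), Step 4 adds exactly the estimated vectors of the assigned trials. It therefore outputs the number of $t\in[n]^D$ with $z_f(t)=y$.

To obtain $N_f(y)$, we enumerate the $O(n^{D-1})$ tuples with a repeated entry and subtract their contribution. The terms of (1) with $s<D$ are also found by enumeration. With a trie for $\mathcal Y$, this takes $\tilde O(n^{D-1})$ time. The applications of Lemma 4 fit within the same bound, because $2\lambda<D/2\le D-1$.

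It remains to bound the time of the four steps. By (7), building the $A_j$ and $B$ and forming the final sums take

$$\tilde O\big((n^{D-r}+n^r)K\big)=\tilde O\big(n^{D-r^2/D}+n^{D-(D-r)^2/D}\big)=\tilde O(n^{D-1/D})$$

time. Step 3 takes $\tilde O(n^{D-\epsilon})$ time.

The products in Steps 2 and 4 have dimensions $O(n^{D-r-\epsilon})$, $n^r$, and at most $n^{\sigma-\delta}$, in some order. The function $u\mapsto ur/(u+r)$ has derivative at most 1 for $u\ge0$, so

$$\frac{(D-r-\epsilon)r}{D-\epsilon}\ge\sigma-\epsilon\ge\sigma-\delta.$$

Thus Fact 1 applies. With $\eta=\epsilon/4$, each product takes $\tilde O(n^{D-3\epsilon/4})$ time.

The total over all trials, rounds, and functions $f$ is $O(n^{D-\epsilon/2})$. The total failure probability is $O(n^{-\alpha}\log n)$, where $\alpha$ is arbitrary. We have:

**Theorem 2.** *Fix $D\ge2$ and $0<\lambda<\lambda_D$. There is a $\gamma>0$ such that, for every constant $c\ge2$, the counting problem with $l\le n^\lambda$ and $m\le c\log n$ can be solved in $O(n^{D-\gamma/\log^9c})$ time with high probability.*

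For $D\ge17$ we may take $\lambda=1$.

**Corollary 2.** *For each fixed $D\ge17$ there is a $\gamma>0$ such that, for every constant $c\ge2$, the counting problem for Boolean networks with $m\le c\log n$ can be solved in $O(n^{D-\gamma/\log^9c})$ time with high probability.*

Under the same assumptions, a standard isolation argument solves the consistency and identification problems with polylogarithmic overhead. The algorithm works unchanged when $t$ ranges over a product of $D$ subsets of $[n]$. For each coordinate, sample one subset at each rate $2^{-j}$, $1\le j\le\lceil\log n\rceil+1$, and try all combinations.

Fix $y$ with at least one solution $t$. At a suitable rate, exactly one of the first entries of its solutions survives with probability at least $1/8$. Continuing through the coordinates, some combination retains exactly one solution with probability at least $8^{-D}$. Further runs, each restricting one bit of one index, reveal that solution, which we check directly. All outputs share these runs, and $O(\log n)$ repetitions suffice.

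### 4.5. The dependence on the number of examples

The saving in Theorem 2 tends to zero as $c$ grows. A routine reduction shows what it would take to avoid this; see Majdoddin (2026) for related reductions. The *$D$-orthogonal vectors problem* (see Williams, 2005, for $D=2$) asks whether one can pick a vector from each of $D$ lists of $n$ Boolean vectors so that no position is 1 in all of them.

**Proposition 1.** *The $D$-orthogonal vectors problem in dimension $m$ reduces in linear time to the counting problem with $Dn$ inputs, one output, and $m+2^D$ examples.*

**Proof.** Use the vectors as input strings, with output 0 in these $m$ examples. For each $u\in\{0,1\}^D$, add an example in which all variables of the $j$-th list equal $u_j$ and the output is $u_1\wedge\dots\wedge u_D$.

A consistent function must depend on a variable of every list. It therefore depends on exactly one variable of each list and is their conjunction. This conjunction fits the first $m$ examples exactly when the chosen vectors have no common 1. ■

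Thus a saving independent of $c$ would refute the conjecture that $D$-orthogonal vectors admits no such saving. So would a fixed exponent below $D$ throughout the range of Corollary 1. We claim only the reduction. The conjecture is usually derived from the strong exponential time hypothesis, and subexponential satisfiability algorithms have recently been announced (see arXiv:2612.34699).

## 5. CONCLUDING REMARKS

We have shown that Boolean networks of any fixed indegree can be identified deterministically within the time bound of the fingerprint method. For $D\ge17$ and logarithmically many examples, a randomized algorithm achieves an exponent below $D$.

For a whole network with $2\le D\le16$, we have not obtained such an exponent. This includes the case $D=2$ singled out by Akutsu *et al.* (2000), where Theorem 2 covers $n^\lambda$ outputs only for $\lambda<1/3$. The threshold 17 comes from comparing the inner dimension, about $n^{1+r/2}$, with the range of Fact 1, so improving either could lower it. We also leave open whether Theorem 2 can be derandomized and whether our results extend to domains with more than two values.

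## REFERENCES

A refutation of #ETH via ring CSPs, and its algorithmic consequences. 2026. arXiv:2612.34699.

Abboud, A., Williams, R., and Yu, H. 2015. More applications of the polynomial method to algorithm design, 218–230. In *Proc. 26th ACM-SIAM Symp. on Discrete Algorithms*.

Akutsu, T., Miyano, S., and Kuhara, S. 1999. Identification of genetic networks from a small number of gene expression patterns under the Boolean network model, 17–28. In *Proc. Pacific Symposium on Biocomputing '99*.

Akutsu, T., Miyano, S., and Kuhara, S. 2000. Algorithms for identifying Boolean networks and related biological networks based on matrix multiplication and fingerprint function. *J. Computational Biology* 7, 331–343.

Alman, J., and Vassilevska Williams, V. 2026. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

Alman, J., and Williams, R. 2015. Probabilistic polynomials and Hamming nearest neighbors, 136–150. In *Proc. 56th IEEE Symp. on Foundations of Computer Science*.

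Amanov, A., van den Berg, M., and Zuiddam, J. 2026. Multiplying matrices via polynomials: Exposition and barriers. arXiv:2610.30054.

Bringmann, K., Fischer, N., and Künnemann, M. 2019. A fine-grained analogue of Schaefer's theorem in P: Dichotomy of $\exists^k\forall$-quantified first-order graph properties. In *Proc. 34th Computational Complexity Conference*.

Chan, T.M., and Williams, R. 2016. Deterministic APSP, orthogonal vectors, and more: Quickly derandomizing Razborov–Smolensky, 1246–1255. In *Proc. 27th ACM-SIAM Symp. on Discrete Algorithms*.

Dietzfelbinger, M., Schlag, P., and Walzer, S. 2018. A subquadratic algorithm for 3XOR. arXiv:1804.11086.

Eisenbrand, F., and Grandoni, F. 2004. On the complexity of fixed parameter clique and dominating set. *Theoretical Computer Science* 326, 57–67.

Ibarra, O.H., Moran, S., and Hui, R. 1982. A generalization of the fast LUP matrix decomposition algorithm and applications. *J. Algorithms* 3, 45–56.

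Lähdesmäki, H., Shmulevich, I., and Yli-Harja, O. 2003. On learning gene regulatory networks under the Boolean network model. *Machine Learning* 52, 147–167.

Liang, S., Fuhrman, S., and Somogyi, R. 1998. REVEAL, a general reverse engineering algorithm for inference of genetic network architectures, 18–29. In *Proc. Pacific Symposium on Biocomputing '98*.

Littlestone, N. 1988. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* 2, 285–318.

Majdoddin, R. 2026. Thin matrix products up to $D\le N^{0.172}$ and lossless reductions for 3SUM, Exact Triangle and APSP, with 3SUM over abelian groups and a dichotomy for coordinatewise problems. arXiv:2610.17420.

Nagamochi, H., and Ibaraki, T. 1992. A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph. *Algorithmica* 7, 583–596.

OpenAI. 2026. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math.

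Raghavendra, P., and Tan, N. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies, 373–387. In *Proc. 23rd ACM-SIAM Symp. on Discrete Algorithms*.

Uznański, P. 2026. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494.

Valiant, G. 2015. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM* 62, Article 13.

Williams, R. 2005. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* 348, 357–365.
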